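# Synchronizing Multi-Engine Accelerators with Fewer Semaphores Than Engines

Claude

*Autonomous unpublished manuscript*

## Abstract

An accelerator with $E$ in-order engines can enforce its data dependencies without unnecessary stalls using one semaphore per engine. We determine what is lost when only $s<E$ semaphores are available. Semaphores are monotone counters with threshold waits, synchronization operations take no time, and instruction latencies are unknown to the compiler.

When control flow is known, the optimal worst-case slowdown lies between $E-s+1$ and $6(E-s)$. It is therefore governed by the *difference* $E-s$, and not by the ratio $E/s$. The upper bound uses only unit increments: engines take turns on a shared semaphore, in an order with few turns. The lower bound holds for every allocation, including those with weighted increments and inserted no-ops.

The upper bound extends, with an extra factor of two, to a single dynamically bounded loop whose engines can drift only a bounded number of iterations apart. Without that condition the slowdown can be unbounded when $2s<E$. We also show that statically scheduling a series-parallel task graph of width $w$ on $m\le w$ processors, with unknown durations, costs exactly $w-m+1$ times the critical path in the worst case.

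## 1 Introduction

The engines of an accelerator such as AWS Trainium run separate instruction streams and coordinate through hardware semaphores. Sung, Shyamsunder, Zhang, Kroening, and Choi [1] show how to replace all-engine barriers by waits that release each consumer as soon as its dependency is satisfied. They allocate one semaphore per instruction, per loop and engine, or per engine. Coarser allocations need more arithmetic but add no ordering.

Their sequence stops at one semaphore per engine. What is the next point? Semaphores are a finite resource, and at least one accelerator compiler already accepts extra serialization when it runs out of them [2].

A natural guess is that $s$ semaphores cost a factor of about $E/s$. This is the cost of dividing $E$ independent sequential streams into $s$ groups and serializing each group. The guess is wrong for dependent streams, because orderings introduced by different semaphores can line up along one path. In the worst case, $E/2$ semaphores are only a constant factor better than one.

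Write $k=E-s$ for the number of missing semaphores, with $1\le s<E$. In the model of §§3–4, we contribute:

- **An allocation algorithm** for known control flow. Its slowdown is at most $4k+1$ when $k\le E/2$, and at most $3E$ with a single semaphore. Neither bound depends on program length or instruction latencies (§5).
- **A lower bound** of $k+1$ for every allocation, on a loop nest with $4E$ static instructions. The optimal worst-case slowdown is thus $\Theta(k)$ (§6).
- **An exact bound for static scheduling** of series-parallel task graphs with unknown durations (§6.5).
- **Bounds for a single loop with unknown trip count.** The slowdown is at most $12k$ if the loop has bounded lead, and can otherwise be unbounded when $2s<E$ (§7).

To our knowledge, these are the first bounds on this tradeoff that match up to a constant factor.

## 2 Motivating Example

The following loop runs $n$ times on three engines.

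```
loop:
  [Engine 1] A    # depends on the previous A
  [Engine 2] B    # depends on this A
  [Engine 3] C    # depends on this B and the previous C
```

Suppose $B$ is a pipelined transfer of latency 1 and all other costs are negligible. With three semaphores the transfers overlap, and the kernel takes time 1. With a barrier after every iteration it takes time $n$.

Now let Engines 1 and 3 share a semaphore by taking turns. The obvious order is $A_1C_1A_2C_2\cdots$. It makes $A_{i+1}$ wait for $C_i$, so $B_{i+1}$ waits for $B_i$ and the time is again $n$. The loss falls on Engine 2, which shares nothing.

The order $A_1\cdots A_nC_1\cdots C_n$ passes the semaphore on only once. By Lemma 3 below, it is within a factor of two of ideal for all latencies. Dependencies in both directions usually force more turns than this, but minimizing their number remains a good rule.

## 3 Background

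We use the engine model of [1], with each executed instance of an instruction treated separately.

### 3.1 Traces and Engines

A *trace* consists of $N$ instructions divided among $E$ engines, a program order on each engine, and dependencies $p\to c$. Program order and dependencies together are acyclic. A program with known control flow determines a trace by unrolling.

Each instruction has two events: it *issues* and later *retires*. An engine issues in program order and retires in program order, and may have many instructions in flight. A dependency $p\to c$ requires $p$ to retire before $c$ issues. As in [1], this needs synchronization even when $p$ and $c$ are on the same engine.

### 3.2 Semaphore Allocations

A semaphore is a natural-number counter that starts at zero. An *allocation* may insert no-ops into the streams. It attaches to each instruction or no-op finitely many

- waits $\sigma\ge\theta$, all of which must hold at issue, and
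- increments $\sigma\mathrel{+}=d$, applied at retirement.

Here $\theta$ and $d$ are arbitrary natural numbers. Thresholds computed from loop counters are included, since they are constants once the trace is fixed. So are barriers in which every engine increments a semaphore and waits for the total.

An *execution* is a sequence of distinct events that respects the engine rules and the waits. An allocation is *correct* if every maximal execution contains all events and satisfies all dependencies. We consider only correct allocations.

## 4 Defining Slowdown

A *timing* gives each instruction an occupancy $\alpha(x)\ge0$ and a latency $\lambda(x)\ge\alpha(x)$. Both are zero for no-ops. Let $x^-$ be the instruction before $x$ on its engine. The *event graph* of a trace has the following edges.

| Edge | Weight |
|---|---|
| issue$(x^-)\to$ issue$(x)$ | $\alpha(x^-)$ |
| issue$(x)\to$ retire$(x)$ | $\lambda(x)$ |
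| retire$(x^-)\to$ retire$(x)$ | $0$ |
| retire$(p)\to$ issue$(c)$, for each $p\to c$ | $0$ |

The *ideal times* $I(x)$ and $R(x)$ are the weights of the longest paths ending at issue$(x)$ and retire$(x)$. The ideal latency is $T^*=\max_xR(x)$.

Under an allocation $\mathcal A$, each event occurs as early as the first three kinds of edges and the waits permit. Let $T_{\mathcal A}$ be the time of the last event. The *slowdown* of $\mathcal A$ is the supremum of $T_{\mathcal A}/T^*$ over timings with $T^*>0$. We study

$$
S(E,s)=\sup_{\text{traces on }E\text{ engines}}\ \ \inf_{\mathcal A\text{ with at most }s\text{ semaphores}}\ \operatorname{slowdown}(\mathcal A).
$$

Counting each engine's retirements in its own semaphore gives $S(E,E)=1$.

**Required and forced order.** Write $x\prec y$ if the event graph has a path from retire$(x)$ to issue$(y)$. Equivalently, a path of program-order and dependency edges leads from $x$ to $y$ and uses at least one dependency. Two instructions are *independent* if neither precedes the other under $\prec$.

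Given an allocation, write $x\lhd y$ if $x$ retires before $y$ issues in every maximal execution. This relation is transitive and contains $\prec$. Our lower bounds use the following observation, which Salamon and Galpin [3] use for task graphs.

**Lemma 1.** *If $r$ pairwise independent instructions are totally ordered by $\lhd$, the slowdown is at least $r$.*

*Proof.* Give these instructions latency 1, and set all other parameters to zero. A path in the event graph contains at most one edge of weight 1, so $T^*=1$. Under the allocation the $r$ instructions run one after another. ∎

## 5 The Allocation Algorithm

We first turn any valid instruction order into an allocation. We then show that an order with few turns has small slowdown.

### 5.1 Taking Turns

Partition the engines into groups, with one semaphore per group. Let $L$ be a *valid order*: a linear order of all instructions that extends program order and the dependencies.

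The restriction of $L$ to a group is that group's *list*, and $\operatorname{rank}(x)$ is the position of $x$ in its list, starting from 1. A *turn* is a maximal stretch of a list on one engine. A *handoff* $(a,b)$ consists of the last instruction of a turn and the first instruction of the next turn in the same list.

The allocation has three rules.

1. Every instruction increments its group's semaphore by one.
2. The first instruction $b$ of a turn waits for that semaphore to reach $\operatorname{rank}(b)-1$.
3. For each dependency $p\to c$, the consumer waits for the semaphore of $p$'s group to reach $\operatorname{rank}(p)$.

**Lemma 2.** *This allocation is correct. Its latency is the longest-path weight in the event graph after adding an edge* retire$(a)\to$ issue$(b)$ *of weight zero for each handoff $(a,b)$.*

*Proof.* We show by induction that the retired instructions of each list form a prefix. When $x$ retires, the first instruction of its turn has already issued. By rule 2 and the induction hypothesis, all earlier turns had retired by then. The earlier instructions of $x$'s own turn have retired because retirement is in order.

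A semaphore is therefore at least $\operatorname{rank}(p)$ exactly when the instruction $p$ of its list has retired. Hence the waits enforce exactly the dependencies and the handoffs. All of these point forward in $L$, so the first unretired instruction in $L$ can always advance. ∎

### 5.2 Snapshots and Reordering

A *snapshot* partitions the instructions into done, in-flight, and unissued sets $(D,F,U)$, subject to two conditions:

- On each engine, $D$ is a prefix and $U$ is a suffix.
- Every dependency $p\to c$ has $p\in D$ or $c\in U$.

For any timing and any time $t$, the ideal run gives the snapshot with $D=\{x:R(x)\le t\}$ and $U=\{x:I(x)>t\}$.

To *reorder $L$ at a snapshot*, list $D$ in its old order, then $F$ one engine at a time in program order, then $U$ in its old order. The engines within $F$ may be taken in any order. The first condition shows that program order is preserved, and the second that dependencies are preserved. The result is again a valid order.

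### 5.3 Sharing in Pairs

Suppose $k\le E/2$. Form $k$ disjoint pairs of engines and leave the other engines alone. This gives $s$ groups.

A snapshot *inverts* a handoff $(a,b)$ if $a\notin D$ and $b\notin U$.

**Lemma 3.** *If every snapshot inverts at most $v$ handoffs, the slowdown is at most $v+1$.*

*Proof.* Follow a longest path in the graph of Lemma 2 and track the ideal time of its current event. On an original edge, the ideal time increases by at least the edge's weight. On a handoff edge it decreases by at most $\max(0,R(a)-I(b))$. Summing along the path gives

$$
T_{\mathcal A}\le T^*+\sum_{\text{handoffs }(a,b)}\max\bigl(0,R(a)-I(b)\bigr).
$$

The term for $(a,b)$ is the length of the set of times $t\in[0,T^*)$ at which the ideal snapshot inverts it. The sum is therefore at most $vT^*$. ∎

Fix a snapshot and a pair whose turns are numbered $1,\dots,r$. Let $\ell$ be the first turn not contained in $D$, or $r+1$ if there is none. Let $h$ be the last turn not contained in $U$, or $0$ if there is none. The pair's *spread* is $\max(0,h-\ell)$.

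An inverted handoff from turn $i$ to turn $i+1$ has $\ell\le i<h$. The spread thus bounds the number of inverted handoffs in the pair.

**Lemma 4.** *If a snapshot has total spread greater than $4k$, reordering at it can reduce the total number of turns.*

*Proof.* We show that each pair's number of turns changes by at most $4$ minus its spread.

If $h<\ell$, the list consists of turns inside $D$ followed by turns inside $U$, and it does not change.

Otherwise, the turns before $\ell$ stay at the front and the turns after $h$ stay at the back. Consider the $h-\ell+1$ remaining turns. Call the engine of turn $\ell$ engine $A$, and the other engine $B$.

Turn $\ell$ has an instruction outside $D$, so no later turn of $A$ meets $D$. The $D$-part of the remaining turns therefore has the form $A\cdots A\,B\cdots B$, where either stretch may be empty. Symmetrically, their $U$-part forms at most two turns. List their $F$-part with $B$ before $A$. Then the $D$-part and the $F$-part together form at most three turns.

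The $h-\ell+1$ turns have become at most five, a change of at most $4-(h-\ell)$. The pairs are disjoint, so each can choose its order within $F$. Summing over the $k$ pairs proves the lemma. ∎

For an order with the fewest turns, every snapshot has total spread at most $4k$. By Lemma 3, its slowdown is at most $4k+1$.

### 5.4 A Single Semaphore

Now put all engines in one group. A turn is *open* in a snapshot if it is contained in neither $D$ nor $U$.

**Lemma 5.** *If every snapshot has at most $v$ open turns, the slowdown is at most $v$. If some snapshot has more than $3E$ open turns, reordering at it reduces the number of turns.*

*Proof.* Consider a turn with first instruction $x$ and last instruction $y$. Under the allocation, $x$ issues as soon as all earlier turns have retired. From then on, only edges inside the turn can delay its events. Every path inside the turn has weight at most $R(y)-I(x)$, so

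$$
T_{\mathcal A}\le\sum_{\text{turns}}\bigl(R(y)-I(x)\bigr).
$$

The turn is open in the ideal snapshot exactly when $I(x)\le t<R(y)$. The sum is therefore at most $vT^*$.

For the second claim, turns that are not open remain contiguous after reordering. Among the open turns of one engine, only the first can meet $D$ and only the last can meet $U$. That engine's instructions in $F$ become contiguous. Its open turns thus become at most three contiguous pieces, giving at most $3E$ pieces over all engines. ∎

### 5.5 Finding the Order

A global minimum is unnecessary. Start with any valid order, and reorder as long as some snapshot exceeds the bound in Lemma 4 or Lemma 5. Each round removes a turn, so there are at most $N$ rounds.

It remains to find such a snapshot. Snapshots correspond exactly to predecessor-closed sets of vertices in the event graph. For arbitrary vertex weights, a closed set of maximum weight can be found with one minimum-cut computation [4].

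**Single semaphore.** Give weight $+1$ to the first issue of each turn and $-1$ to its last retirement. The weight of a snapshot is its number of open turns.

**Pairs.** Define $h_A$ and $\ell_A$ like $h$ and $\ell$, with the same numbering but considering only the turns of engine $A$. The spread is the largest of five expressions:

$$
0,\quad h_A-\ell_A,\quad h_A-\ell_B,\quad h_B-\ell_A,\quad h_B-\ell_B .
$$

Each $h$ depends only on the length of one engine's issued prefix, and each $\ell$ only on the length of a retired prefix. By telescoping, each expression is a constant plus a sum of event weights. Trying all five expressions for each pair maximizes the total spread with $5^k$ minimum cuts.

We have proved the following.

**Theorem 1 (Allocation).** *Every trace with $N$ instructions on $E$ engines has*

1. *for each $1\le k\le E/2$, an allocation with $E-k$ semaphores and slowdown at most $4k+1$, computable in time $5^k\operatorname{poly}(N)$;*
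2. *an allocation with one semaphore and slowdown at most $3E$, computable in time $\operatorname{poly}(N)$.*

*In both, each instruction performs one unit increment, so no semaphore exceeds $N$.*

## 6 The Semaphore–Latency Tradeoff

Taking turns is only one way to share. An allocation could also change its groups over time, or use unequal increments to pack several counts into one semaphore. We show that no such method improves the worst case by more than a constant factor.

### 6.1 What a Shared Semaphore Forces

A *witness* for $p\to c$ is a wait $\sigma\ge\theta$, placed at or before $c$ on $c$'s engine, that is false in every execution until $p$ retires.

**Lemma 6.** *Every dependency has a witness. If $p\to c$ and $p'\to c'$ have witnesses $\sigma\ge\theta$ and $\sigma\ge\theta'$ on the same semaphore, with $\theta\le\theta'$, then $p\lhd c'$.*

*Proof.* Semaphores only increase, so an enabled event stays enabled when other events occur. Take two executions that omit retire$(p)$. Appending to the first the missing events of the second, in order, gives another such execution. Hence one execution $\Pi$ omits retire$(p)$ and contains every event of every execution that does so.

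By correctness, $\Pi$ does not issue $c$. Let $z$ be the first instruction or no-op on $c$'s engine that $\Pi$ does not issue. By the choice of $\Pi$, some wait of $z$ is false at the end of $\Pi$. No execution omitting retire$(p)$ reaches a higher value on any semaphore, so this wait is a witness.

For the second claim, when $c'$ issues we have $\sigma\ge\theta'\ge\theta$. Thus $p$ has retired. ∎

### 6.2 The Kernel

Fix a trip count $n\ge3$. The kernel $K_j$ uses engines $1,\dots,j$.

```
K_j:  [Engine j] u_j ; a_j ; b_j
      loop n times: K_(j-1)        # absent when j = 1
      [Engine j] v_j
```

Its dependencies are $u_j\to a_j\to b_j\to v_j$ and, for $j\ge2$:

- $u_j\to u_{j-1}$ and $v_{j-1}\to v_j$, for each iteration of the loop;
- $v_{j-1}\to u_{j-1}$, from each iteration to the next.

Each is one of the allocatable cases of [1]. The kernel $K_E$ has $4E$ static instructions.

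In the unrolled trace, a *copy* is one execution of some $K_j$. Its *children* are the $n$ copies of $K_{j-1}$ that it runs. We use two facts.

**(F1)** Every instruction of a child precedes, under $\prec$, every instruction of a later child. Indeed, each instruction of a copy lies on a dependency path from that copy's $u$ to its $v$.

**(F2)** The instructions $a$ and $b$ of a copy are independent of every instruction in its children. All edges point forward in the unrolled text, and none leads from $a$ or $b$ into the loop.

### 6.3 Proof of the Lower Bound

Fix an allocation of $K_E$ with $s$ semaphores. For each copy, choose a witness for its dependency $a\to b$, and call that witness's semaphore the *color* of the copy.

Let $W$ be a copy with instructions $a$ and $b$. A child $C$ of $W$ is *good* if at least one of the following holds.

1. Neither $C$ nor any copy inside $C$ has the color of $W$.
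2. Every instruction $x$ in $C$ satisfies $x\lhd b$.
3. Every instruction $x$ in $C$ satisfies $a\lhd x$.

**Lemma 7.** *At most two children of a copy are not good.*

*Proof.* Suppose $C_1,C_2,C_3$, in this order, are not good. Then some copy in $C_2$, with instructions $a'$ and $b'$, has the color of $W$. By Lemma 6, either $a'\lhd b$ or $a\lhd b'$.

In the first case, (F1) gives $x\prec a'\lhd b$ for every $x$ in $C_1$, so $C_1$ is good. In the second, it gives $a\lhd b'\prec x$ for every $x$ in $C_3$, so $C_3$ is good. Both are contradictions. ∎

**Theorem 2 (Lower bound).** *For $1\le s\le E$, every allocation of $K_E$ with $s$ semaphores has slowdown at least $E-s+1$.*

*Proof.* Since $n\ge3$, there is a branch $W_E\supset W_{E-1}\supset\dots\supset W_1$ in which each $W_{j-1}$ is a good child of $W_j$.

If the step from $W_j$ satisfies condition 1, the color of $W_j$ differs from the colors of all lower copies on the branch. The copies with such steps, together with $W_1$, have distinct colors. So at most $s-1$ of the $E-1$ steps satisfy condition 1.

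At each of the other steps, of which there are at least $E-s$, select an instruction of $W_j$: its $b$ if condition 2 holds, and its $a$ otherwise. Also select the $a$ of $W_1$.

An instruction selected from $W_j$ is comparable under $\lhd$ with everything in $W_{j-1}$. By (F2), it is also independent of everything in $W_{j-1}$. The selected instructions are therefore pairwise independent and totally ordered by $\lhd$. Lemma 1 completes the proof. ∎

**Timings chosen without seeing the allocation.** Choose a branch uniformly at random. Give latency 1 to the $a$ and $b$ of each of its copies, and set all other parameters to zero. Then $T^*=2$. By Lemma 7, every step is good with probability at least $(1-2/n)^{E-1}$, which exceeds $1/2$ for $n=4E$. In that case the $b$ of $W_1$ extends the selected chain, so $T_{\mathcal A}\ge k+2$. Randomizing the compiler thus cannot avoid an expected slowdown of $\Omega(k)$.

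### 6.4 Resource Summary

For $1\le k\le E/2$ we have $4k+1\le6k$, and for $k>E/2$ we have $3E<6k$. Theorems 1 and 2 give our main result.

**Theorem 3 (Tradeoff).** *For all $1\le s<E$,*

$$
E-s+1\ \le\ S(E,s)\ \le\ 6(E-s).
$$

| Allocation (known control flow) | Semaphores | Worst-case slowdown |
|---|---|---|
| Per-engine [1] | $E$ | $1$ |
| Turns in pairs, $k\le E/2$ | $E-k$ | at most $4k+1$ |
| Turns in one group | $1$ | at most $3E$ |
| Any allocation | $E-k$ | at least $k+1$ |
| Barrier after every iteration | any number | unbounded (§2) |

### 6.5 Consequences for Static Scheduling

The *width* of a task graph is the largest number of pairwise incomparable tasks. A graph is *series-parallel* if its precedence order is built from single tasks by sequential and parallel composition.

A *static schedule* fixes each task's processor, and the order on each processor, before durations are known. A task starts once its predecessors and the previous task on its processor have finished. The schedule's *ratio* is the supremum, over durations, of its makespan divided by the critical-path length.

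**Theorem 4 (Static schedules).** *Let $1\le m\le w$. Every series-parallel graph of width $w$ has a static schedule on $m$ processors with ratio at most $w-m+1$, and some such graph admits no smaller ratio. Every task graph of width $w$ has one with ratio at most $4(w-m)+1$.*

*Proof.* The dependency order of $K_w$ is series-parallel and has width $w$. Given a static schedule, color each copy by the processor of its $a$. If two copies have the same color, one of their $a$ instructions finishes before the other starts. Hence $a'\lhd b$ or $a\lhd b'$. This is the only property of colors used in §6.3, so the ratio is at least $w-m+1$.

For the upper bounds, recall that a partial order of width $w$ splits into $w$ chains [5]. One processor therefore gives ratio at most $w$, and $w$ processors give ratio 1.

For series-parallel graphs, we prove the bound $\max(1,w-m+1)$ by induction, and may assume $1<m<w$. For a sequential composition, concatenate the schedules. The makespans add, as do the critical paths, and each part has width at most $w$. For a parallel composition with widths $w_1+w_2=w$, choose $m_1+m_2=m$ with $1\le m_i\le w_i$. Schedule the parts on disjoint processors. The ratio is at most $\max_i(w_i-m_i+1)\le w-m+1$.

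For a general graph, treat the $w$ chains as engines and all precedences as dependencies. Set $\alpha$ and $\lambda$ equal to the task durations. If $w-m\le w/2$, the lists of §5.3 are a static schedule with the claimed ratio. Otherwise one processor suffices, since $w<2(w-m)$. ∎

A greedy runtime scheduler finishes within the total work divided by $m$, plus the critical path [6]. Its ratio is at most $w/m+1$, and it too needs no knowledge of durations. At $w=2m$, runtime scheduling thus loses at most a factor of 3, while every static schedule of $K_w$ loses at least $m+1$.

The bound of Theorem 2 is also exact for $K_E$. Each engine of that kernel is a dependency chain, so a static schedule on $s$ processors can be enforced by one completion counter per processor.

## 7 Dynamically Bounded Loops

We now consider a single loop whose body is a fixed trace, with dependencies at constant nonnegative offsets. All engines run the same number $n$ of iterations but learn $n$ only on exit.

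An *online allocation* fixes an infinite annotated stream for each engine. The engine runs the first $n$ iterations of its stream, followed by a finite epilogue of no-ops that may depend on $n$. The allocation must be correct for every $n$.

### 7.1 Loops with Bounded Lead

A loop has *bounded lead* if, for some $H\ge1$, every instruction of iteration $i$ precedes under $\prec$ every instruction of each iteration after $i+H$.

This holds whenever the dependencies connect the engines into a strongly connected digraph, as in a pipeline with bounded buffers. If the largest offset is $d$, following one arc costs at most $d+1$ iterations, so $H=E(d+1)$ suffices.

**Theorem 5.** *For $1\le s<E$, a loop with bounded lead has an online allocation with $s$ semaphores and slowdown at most $12(E-s)$ for every trip count.*

*Proof.* Divide the iterations into chunks of $H$. Apply Theorem 1 to the trace of one chunk, obtaining groups and an order with slowdown at most $6k$. Repeat this order chunk after chunk and allocate as in §5.1.

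On exit, finish the current chunk with no-ops that carry the waits and increments of the skipped instructions. This amounts to padding the trace with instructions that take no time, which leaves $T^*$ unchanged. Lemma 2 gives correctness.

A path in the graph of Lemma 2 visits the chunks in order. An edge between chunks has positive weight only if it leaves some issue$(x)$ with weight $\alpha(x)\le\lambda(x)$. We charge it to the earlier chunk by ending that chunk's subpath at retire$(x)$. Hence

$$
T_{\mathcal A}\le 6k\sum_jT^*_j,
$$

where $T^*_j$ is the ideal latency of chunk $j$ alone.

In the ideal run of the padded trace, chunk $j$ spans an interval of length at least $T^*_j$. By bounded lead, chunk $j$ ends no later than chunk $j+2$ begins. The even chunks thus contribute at most $T^*$ to the sum, and so do the odd chunks. ∎

All ranks in this allocation are affine in the chunk number. After unrolling by $H$, a chunk counter on each engine suffices to compute the thresholds.

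### 7.2 Loops Without Bounded Lead

**Theorem 6.** *If $s\ge1$ and $2s<E$, there is a loop on which every online allocation with $s$ semaphores has slowdown tending to infinity with the trip count.*

*Proof.* The body has one instruction $x_e$ on each engine $e=1,\dots,2s+1$. Write $x_e^i$ for its instance in iteration $i$. The dependencies are $x_e^i\to x_{e+1}^i$ for $e\le2s$, and $x_e^i\to x_e^{i+1}$ for odd $e$. For $s=1$ this is the loop of §2. The instances on any one even engine are pairwise independent.

Let $\mu(i)$ be the largest threshold in the first $i+1$ iterations of the streams. It does not depend on $n$. For a given $n$, choose a witness for each dependency $x_e^i\to x_e^{i+1}$, and call it a witness of iteration $i$. Its threshold lies between $1$ and $\mu(i)$.

On one engine, the witnesses of iterations $i<i'$ are different pairs $(\sigma,\theta)$. Indeed, when $x_e^{i+1}$ issues, the first is true and the second is false. Consequently, for any $M$, at most $s(s+1)M$ iterations have a witness with threshold at most $M$.

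Starting from $i_1=1$, choose $i_{j+1}>i_j$ so that all its witnesses have thresholds above $\mu(i_j)$. This is possible with

$$
i_{j+1}\le i_j+1+s(s+1)\mu(i_j),
$$

provided $n$ exceeds the right side. The number of chosen iterations therefore tends to infinity with $n$.

In each chosen iteration, two of the $s+1$ odd engines, say $e<e'$, have witnesses on the same semaphore $\sigma$. Keep the iterations with the most frequent triple $(e,e',\sigma)$. For kept iterations $i<i'$, Lemma 6 gives the middle relation in

$$
x_{e+1}^{i}\ \prec\ x_{e'}^{i}\ \lhd\ x_e^{i'+1}\ \prec\ x_{e+1}^{i'+1}.
$$

Issue is in order, so $x_{e+1}^i\lhd x_{e+1}^{i''}$ for every $i''>i'$. Every second kept iteration thus contributes to a $\lhd$-chain on the even engine $e+1$. Lemma 1 completes the proof. ∎

## 8 Threats to Validity

**Timing model.** The results concern arbitrary unknown latencies. Predictable latencies may permit much smaller slowdowns. The upper bounds do not charge for waits, signal propagation, or threshold arithmetic. We report no hardware measurements, and the proofs are not mechanized.

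**Primitives.** The lower bounds cover increments and threshold waits. They do not cover decrements or branching on a semaphore's value. Theorem 6 uses unbounded pipeline depth, which the formal model of [1] allows. Theorem 2 needs only one instruction of the trace in flight per engine.

**Trace length.** For $n=3$, the kernel $K_E$ executes $2(3^E-1)$ instructions. We do not determine the tradeoff for traces whose length is polynomial in $E$. The constant in Theorem 3 also remains open.

**Control flow.** The upper bounds cover known traces and the single loops of §7.1. We give no bound for general nests of data-dependent loops or for trip counts that differ across engines.

## 9 Related Work

**Semaphore allocation.** The closest work is that of Sung et al. [1], from which we take the engine model and the use of retirement counts as thresholds. They trade semaphores for arithmetic while preserving all concurrency, down to one semaphore per engine. We study smaller budgets, where concurrency must sometimes be lost. The EAAC compiler [2] recycles the semaphore expected to become free first, a heuristic for reducing the resulting serialization.

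**Ordered transactions.** Sriram and Lee [7] impose one compile-time order on interprocessor communication and show how to choose it without penalty, under assumptions that include known execution times. Khandelia and Bhattacharyya [8] show that finding the best order is NP-complete when communication costs matter. Our single-semaphore allocation also imposes a total order, but chooses it without execution times and bounds its cost for all of them.

**Slowdown from added precedences.** Salamon and Galpin [3] study extensions of a task graph to a series-parallel graph, and refute a conjectured factor-two bound for unknown durations. Lemma 1 is their technique. Our constraint is the number of semaphores or processors, and our hard instances are already series-parallel.

**Counters and orders.** The condition in Lemma 6 is the one that characterizes interval orders [9]. Henderson and Zalcstein [10] characterize the exclusion patterns expressible with a single weighted P/V semaphore. The use of three children in Lemma 7 resembles Parsons's three-branch argument for searching trees [11].

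## 10 Conclusion

With monotone semaphores, known control flow, and unknown latencies, each semaphore removed below one per engine adds a constant, on average, to the optimal worst-case slowdown. Taking turns in an order with few turns achieves this rate, and no allocation improves it by more than a constant factor. The guarantee extends to a single dynamically bounded loop with bounded lead, and can fail when the lead is unbounded.

## References

[1] C. Sung, N. V. Shyamsunder, H. Zhang, D. Kroening, and J. Choi. A barrier-free synchronization algorithm for multi-engine AI accelerators. arXiv:2608.13757, 2026.

[2] K. H. Krause, E. J. Maroun, and M. Schoeberl. Compiler and hardware co-design for accelerator architectures. arXiv:2609.30099, 2026.

[3] A. Z. Salamon and V. Galpin. Bounds on series-parallel slowdown. arXiv:0904.4512, 2009.

[4] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science* 22, 1976.

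[5] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics* 51, 1950.

[6] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45, 1966.

[7] S. Sriram and E. A. Lee. Determining the order of processor transactions in statically scheduled multiprocessors. *Journal of VLSI Signal Processing* 15, 1997.

[8] M. Khandelia and S. S. Bhattacharyya. Contention-conscious transaction ordering in embedded multiprocessors. *ASAP*, 2000.

[9] P. C. Fishburn. Intransitive indifference with unequal indifference intervals. *Journal of Mathematical Psychology* 7, 1970.

[10] P. B. Henderson and Y. Zalcstein. A graph-theoretic characterization of the PV-chunk class of synchronizing primitives. *SIAM Journal on Computing* 6, 1977.

[11] T. D. Parsons. Pursuit-evasion in a graph. In *Theory and Applications of Graphs*, Lecture Notes in Mathematics 642, 1978.
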